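# Estimating the Unseen Graph: When a Vanishing Fraction of the Edges Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Valiant and Valiant showed that a distribution on $n$ points can be learned, up to the names of the points, from $O(n/\log n)$ samples. We consider a distribution on at most $n$ edges of an unknown graph, to be learned in $\ell_1$ up to the names of the vertices. We characterize the subgraph-closed classes of graphs for which $o(n)$ samples suffice, and give a single estimator that succeeds on all of them.

These classes include the planar graphs and every other class with strongly sublinear separators, with no bound on the degrees. For a class with such separators that contains all forests, the minimax error from $k\le n$ samples is, for large $n$,
$$\Theta\left(\frac{1}{1+\log^* n-\log^*(n/k)}\right).$$
For classes of bounded degree, $o(n)$ samples suffice exactly when deleting $o(n)$ edges leaves components with at most $\log n$ edges.

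> *Builders wrought with greatest care*
> *Each minute and unseen part*
>
> H. W. Longfellow, "The Builders"

## 1 Introduction

Suppose we are shown a small random fraction of the edges of a sparse network. Most vertices may never appear, and nearly every cycle is broken. Can we still draw the network? The missing vertices cannot be named, so the goal is a graph that becomes isomorphic to the true one after few edits.

Valiant and Valiant [1] solved the case in which the sampled objects are unrelated. A distribution on $n$ points is a weighted matching, and its isomorphism class is their *histogram*. Their estimator is canonical: it recovers this one object, and properties are then evaluated on the result. Often, however, samples are pairs that share endpoints, such as a predator and its prey, or a word and its context. The histogram does not record how such pairs fit together.

We determine when this structure can also be recovered from a sublinear sample. The answer is that the graph must be close to one assembled from small pieces, each repeated many times with the same attachments. When a class satisfies this condition, one estimator works without knowing the class. When it does not, even $n$ samples and knowledge of the support do not give vanishing error.

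Planar graphs satisfy the condition. From any fixed fraction of its $n$ edges, chosen at random, a planar graph can be rebuilt up to an expected $O(n/\log^* n)$ edits. The $\log^* n$ is inherent: a lower bound of the same order holds for $n$ independent samples, already for series-parallel graphs.

### 1.1 Historical Background

The $n/\log n$ bound of [1] is matched by the lower bound of [2]. Later work found sharp rates for the support size [3] and the sorted distribution [4], and treated several populations at once [5]. For matchings these rates are much better than ours. Theorem 1 shows that they cannot extend to weighted forests.

Inference from sampled subgraphs goes back at least to Frank [6]. It has mostly concerned single parameters, such as the number of components [7] or the matching size [8]. McGregor and Sengupta [9] reconstruct random graphs exactly, using many independent subgraphs.

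The closest structural result is due to Newman and Sohler [10], building on [11, 12]. They show that a *bounded-degree* hyperfinite graph is determined, up to few edits, by its neighborhood statistics. In bounded degree these statistics can be estimated from random edges [13], so the unweighted hyperfinite case of our problem is essentially known. For unbounded degrees, analogous results were known for forests [14] and outerplanar graphs [15], using adaptive queries. We know of no earlier $o(n)$-sample reconstruction even for trees.

Several of our tools are borrowed:

- The Chebyshev filter adapts those of [1, 3].
- The covering process descends from the partition oracles of [12].
- The count of attachments is a standard argument for sparse graphs [16].
- The cancellation lemma follows chains as in the involution principle [17].
- The $\log^*$ lower bound iterates Shamir's secret sharing [18].

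### 1.2 Definitions and Examples

Logarithms are to base 2, and $\log^* x$ is the number of logarithms needed to bring $x$ to at most 1. A function is *elementary* if it is bounded by a tower of exponentials of fixed height. Vertices are positive integers, and isolated vertices are ignored. Every class $\mathcal C$ of simple graphs is assumed closed under isomorphism and subgraphs.

**Definition 1.** A *weighting* is a finitely supported nonnegative function on unordered pairs of distinct vertices. It is *over* $\mathcal C$ if its support lies in $\mathcal C$. A *multigraph* $G$ is an integer weighting. Its parallel edges are distinct objects, and $|G|$ counts its edges. Set
$$d(p,p')=\min_\pi\sum_e|p(e)-p'(\pi e)|,$$
where $\pi$ ranges over permutations of the vertices. For a finite set $Z$, the distance $d_Z$ allows only permutations that fix $Z$ pointwise.

Let $\mathrm{err}_{\mathcal C}(n,k)$ be the minimax value of $\mathbb E\,d(\hat p,p)$ from $k$ independent samples, where $p$ is a distribution over $\mathcal C$ supported on at most $n$ pairs. We let $\hat p$ be any weighting, since normalizing it at most doubles the error.

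**Definition 2.** A class is *separable* if, for some $\alpha>0$, each $v$-vertex member has $O(v^{1-\alpha})$ vertices whose removal leaves components of at most $2v/3$ vertices.

Planar graphs, and all classes that exclude a minor, are separable [19, 20].

**Definition 3.** Fix a vertex set $Z$, the *core*. A *petal* is a nonempty set of edges that is connected through vertices outside $Z$. In particular, an edge with both ends in $Z$ is a petal by itself. The vertices of a petal in $Z$ are its *anchors*, and the others form its *interior*. Two petals have the same *type* if they are isomorphic by a map fixing $Z$ pointwise.

A multigraph splits uniquely into maximal petals, and the counts of their types determine it up to isomorphism fixing $Z$. We write $X\oplus Y$ for the multigraph obtained by adding these counts, that is, by gluing $X$ and $Y$ along $Z$.

**Definition 4.** Let $\psi\ge1$ be nondecreasing. A multigraph is a *$(t,\psi)$-bouquet* if, for some core, the type of each maximal petal $P$ occurs at least $t\,\psi(|P|)$ times among the maximal petals. A class $\mathcal C$ is *$\psi$-repetitive* if, for each fixed $t\ge1$, every $N$-edge multigraph over $\mathcal C$ becomes a $(t,\psi)$-bouquet after $o(N)$ edge deletions. It is *repetitive* if this holds for $\psi(s)=2^s$.

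**Example 5.** The graph $K_{2,m}$ consists of $m$ two-edge petals on a core of two vertices. A large grid becomes a bouquet with empty core when it is cut into small squares. A cubic expander is far from every bouquet with $t>3$.

## 2 Results and Outline

**Theorem 1.** *Let $\mathcal C$ be a separable class containing all forests. For sufficiently large $n$ and all $1\le k\le n$,*
$$\mathrm{err}_{\mathcal C}(n,k)=\Theta\left(\frac1{1+\log^* n-\log^*(n/k)}\right),$$
*with constants depending only on $\mathcal C$. The upper bound holds for every separable class. The lower bound also holds for uniform distributions on simple series-parallel graphs with at most $n$ edges.*

**Theorem 2.** *For every subgraph-closed class $\mathcal C$, the following are equivalent.*

1. *$\mathcal C$ is repetitive.*
2. *For all $\alpha,\varepsilon>0$, $\mathrm{err}_{\mathcal C}(n,\lceil\alpha n\rceil)\le\varepsilon$ for sufficiently large $n$.*
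3. *Some estimator that receives $n$ samples, and is also told the support, has worst-case error tending to zero as $n\to\infty$.*

*When they hold, (2) is achieved by an estimator that does not depend on $\mathcal C$.*

**Corollary 6.** *A subgraph-closed class of bounded degree satisfies these conditions if and only if each of its $n$-edge members can be broken into components of at most $\log n$ edges by deleting $o(n)$ edges.*

### 2.1 Subsampled Multigraphs

A *$q$-sample* of a multigraph contains each edge independently with probability $q$. It can simulate independent samples whose rates sum to at most $q$: thin it to the rate of their union, then give each remaining edge a random nonempty membership pattern with the appropriate law.

Both upper bounds come from the following theorem, whose implied constants are absolute.

**Theorem 3.** *There are a constant $c_0$ and an estimator with the following properties. The estimator receives $N$, $q$, an integer $h\ge1$ with*
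$$\log^*N>\log^*(16h^2/q)+c_0h,$$
*and a $q$-sample of an $N$-edge multigraph $G$. It returns a multigraph $\hat G$.*

*(a) For every $G$, there is a random subgraph $C\subseteq G$ with $\mathbb E\,d(\hat G,C)=O(N/h)$.*

*(b) If $G$ is over a separable class $\mathcal C$ and $h\ge h_0(\mathcal C)$, then $\mathbb E\,d(\hat G,G)=O(N/h)$.*

*(c) The same bound holds if $G$ is over a repetitive class $\mathcal C$ and $N\ge N_0(\mathcal C,q,h)$.*

To apply this to a distribution $p$, let $G$ consist of $N=h^2n$ imaginary draws from $p$. Then $\mathbb E\|G/N-p\|_1\le\sqrt{n/N}=1/h$. For $q=k/(2N)$, a $q$-sample of $G$ is just $\mathrm{Bin}(N,q)$ draws from $p$. This number exceeds $k$ with probability at most $2/k$, in which case we return zero. Otherwise we return $\hat G/N$.

Let $g=\log^*n-\log^*(n/k)$. We have $\log^*(xy)\le\max(\log^*x,\log^*y)+2$. Hence $h=\lfloor g/(2c_0)\rfloor$ is permitted once $g$ is large, and $2/k=O(1/h)$. Part (b) then gives the upper bound in Theorem 1, which is trivial for bounded $g$. Part (c), with $h$ fixed and $q=\min(\alpha,1)/(2h^2)$, gives (1)⇒(2) in Theorem 2.

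By part (a), the estimator also certifies its own accuracy on arbitrary inputs, because
$$d(\hat G,G)\le N-|\hat G|+2d(\hat G,C).$$

**Corollary 7.** *Fix $q,\varepsilon>0$ and an isomorphism-invariant property contained in a separable class, such as planarity. For large known $N$, a $q$-sample of an arbitrary $N$-edge graph suffices to distinguish, with probability $2/3$, graphs with the property from graphs more than $\varepsilon N$ edits away from it.*

*Proof.* Take $h$ large, and accept if $\hat G$ is within $\varepsilon N/4$ of an $N$-edge graph with the property. Part (b) gives completeness, and the last inequality gives soundness. ∎

### 2.2 Outline

Vertices of very high degree appear in the sample and can serve as a core. We define a local process that covers the full graph by small petals. The estimator cannot run this process, but it can estimate how many petals of each type the process would choose (Appendix A). Different parts of the graph may need different petal sizes, so the process runs at a sequence of scales, and Section 3.1 assembles the estimates.

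Appendix B shows that nearly every edge is covered. Appendix C proves that repetition is necessary, and Appendix D proves the lower bound in Theorem 1.

## 3 The Estimator

**Scales.** For an integer $D\ge16$ put
$$b=D2^D,\qquad \Lambda=2^{D(b+1)},\qquad \theta=\frac1{2(b+1)\Lambda},\qquad T=\left\lceil\frac2\theta\ln D\right\rceil .$$
A petal with at most $b$ edges has at most $b+1$ interior vertices. If interior vertices are required to have degree at most $D$, then at most $\Lambda$ such petals have a given interior vertex. To see this, explore from that vertex, choosing a subset of the edges at each interior vertex reached.

Appendices A and B fix an integer $r\ge D$ and rates $\rho,\eta\le q':=1/(D(r+3))$, in that order. They depend only on $D$. Each of $r,1/\rho,1/\eta$ is elementary in $D$, and we take them increasing. Define
$$F(D)=\lceil D/\eta\rceil,\qquad D_1=\lfloor16h^2/q\rfloor,\qquad D_{i+1}=F(D_i).$$
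Choose $c_0$ so that $\log^*F(D)\le\log^*D+c_0$. The hypothesis of Theorem 3 then gives $D_{h+1}\le N$.

Pick $j$ uniformly from $\{1,\dots,h\}$. We use every scale $i\ge j$ with $D_{i+1}\le N$, and parameters at scale $i$ are evaluated at $D=D_i$. Scale $i$ uses $r+3$ independent samples of total rate at most $1/D_i$. The overall rate is therefore at most $q$.

**Cores and catalogues.** At each scale draw an $\eta$-sample. Let $Z_i$ consist of the endpoints of these samples at scales $i$ and above. The cores decrease with $i$, and $\mathbb E|Z_i|\le4\eta N$. At scale $i$, petals and $\oplus$ refer to $Z_i$, and $d_i$ means $d_{Z_i}$.

A vertex is *light* at scale $i$ if it lies outside $Z_i$ and has degree at most $D_i$ in $G$. It then stays light at later scales. A petal is *light* if it has at most $b$ edges and its interior vertices are light.

At each scale also draw a $\rho$-sample. The *catalogue* $\mathcal T_i$ lists the types of all petals in that sample which have at most $b$ edges and whose interior vertices have sampled degree at most $D$. It is closed under passing to sub-petals, and
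$$\mathbb E|\mathcal T_i|\le\rho\Lambda N. \tag{1}$$

**The covering process.** This process is defined on all of $G$. Each edge is *fresh*, *covered* or *discarded*. At the outset, discard every edge with an endpoint that is neither in $Z_j$ nor light at scale $j$. The other edges are fresh.

Stage $i$, for $i=j,j+1,\dots$, starts with a pool $U$ of all edges not yet discarded. For a petal $P\subseteq U$, let $\partial P$ be the set of edges of $U\setminus P$ that touch its interior. The stage consists of $T$ rounds of the following steps.

1. Call $P\subseteq U$ a *candidate* if it is a light petal, its type is in $\mathcal T_i$, and it has at least $h|\partial P|$ fresh edges.
2. Activate each candidate with probability $\theta$, using an independent coin indexed by the stage, the round and the edge set.
3. *Accept* each active candidate that shares no interior vertex with another active candidate.
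4. For each accepted $P$, mark its edges covered, discard $\partial P$, and remove both from $U$.

The petals accepted in a stage are edge-disjoint and have disjoint interiors. Let $B_i$ be their union. Let $C_i$ be the set of edges whose state is covered after stage $i$, with $C_{j-1}=\emptyset$, and let $A_i=B_i\cap C_{i-1}$. Write $C$ for the last $C_i$.

An edge ceases to be fresh only once, so the stages discard at most $N/h$ edges in total.

**Proposition 8.** *For every $G$, from $r+1$ further $q'$-samples at scale $i$ one can compute multigraphs $\hat A_i,\hat B_i$ with*
$$\mathbb E\big[d_i(\hat A_i,A_i)+d_i(\hat B_i,B_i)\big]\le4N/D_i .$$

**Proposition 9.** *Under the hypotheses of Theorem 3(b) or 3(c), $\mathbb E|G\setminus C|=O(N/h)$.*

> **Algorithm: The Estimator.**
>
> - Draw $j$, the cores and the catalogues, and compute all $\hat A_i,\hat B_i$.
> - Among sequences of multigraphs $\hat C_i$ with at most $N$ edges, starting from $\hat C_{j-1}=\emptyset$, minimize
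> $$\sum_i d_i\big(\hat C_i\oplus\hat A_i,\ \hat C_{i-1}\oplus\hat B_i\big).$$
> - Return the last multigraph of the sequence.

### 3.1 Every Minimizer Is Accurate

As in [1], the truth nearly solves the program, and any two near-solutions are close. The second fact rests on a cancellation law.

**Lemma 10.** *For multigraphs glued along $Z$, $d_Z(X\oplus A,Y\oplus A)=d_Z(X,Y)$.*

*Proof.* Only "$\ge$" needs proof. Let $I$ be the set of non-core vertices of $A$, taken disjoint from $X$ and $Y$. Let $\pi$ be an optimal permutation for the left side, moving finitely many vertices. For $v\notin I$, let $\pi^*v$ be the first of $\pi v,\pi^2v,\dots$ outside $I$. Then $\pi^*$ permutes the complement of $I$ and fixes $Z$.

Take a largest matching of edges of $X\oplus A$ to edges of $Y\oplus A$ that is consistent with $\pi$. Start at an edge of $X$ and follow this matching for as long as it lands in $A$. The resulting chains are disjoint. Each ends either at an unmatched edge of $X\oplus A$ or in $Y$. In the latter case, $\pi^*$ carries the first edge to the last.

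Thus $\pi^*$ leaves no more edges of $X$ unmatched than $\pi$ leaves of $X\oplus A$. In both cases the cost is twice the number of unmatched edges, plus $|Y|-|X|$. ∎

*Proof of Theorem 3.* Let $X_i$ be the set of edges of $C_{i-1}$ discarded in stage $i$. No edge of $Y_i=C_i\setminus B_i$ touches the interior of a petal accepted in that stage. Hence
$$C_i=B_i\oplus Y_i,\qquad C_{i-1}\setminus X_i=A_i\oplus Y_i .$$
So the $i$th term of the objective, evaluated at the true sequence, is
$$u_i\le|X_i|+d_i(\hat A_i,A_i)+d_i(\hat B_i,B_i).$$
Let $\hat u_i$ be the corresponding term for the minimizer. Lemma 10, the triangle inequality and $Z_i\subseteq Z_{i-1}$ give
$$d_i(\hat C_i,C_i)=d_i(\hat C_i\oplus\hat A_i,\,C_i\oplus\hat A_i)\le\hat u_i+u_i+d_{i-1}(\hat C_{i-1},C_{i-1}),$$
where the last term is zero for $i=j$. Summing, $d(\hat G,C)\le2\sum_iu_i$. By Proposition 8 this has expectation $O(N/h)$, which proves (a). Proposition 9 gives (b) and (c). ∎

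## 4 A Final Remark

Our results concern the number of samples. The constants are enormous, and the last step of the estimator is an exhaustive search. Theorem 1 shows that the slow rate is unavoidable if one wants the whole graph, but a particular parameter may be much easier. Which natural parameters of planar graphs can be estimated from $O(n/\log n)$ samples?

## A Reading the Covering from the Sample

### A.1 A Filter for Light Vertices

No sample certifies that a vertex is light, so we use a signed substitute.

**Lemma 11.** *For integers $D,r\ge1$ and $q,\beta\in(0,1/2]$, there is a finitely supported function $g$ such that, for every integer $x\ge0$ and $X\sim\mathrm{Bin}(x,q)$,*
$$\big|\mathbb Eg(X)-\mathbf 1[x\le D]\big|\le\frac{\beta}{(1+2x)^r},\qquad \sqrt{\mathbb Eg(X)^2}\le\frac{\Gamma_0}{(1+2x)^r}.$$
*Here $\Gamma_0\ge1$, and $\log\Gamma_0$ is bounded by a polynomial in $D,r,1/q,\log(1/\beta)$.*

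*Proof.* Let $T_m$ be the Chebyshev polynomial of degree $m$. Put $\ell=16m/q$ and
$$\tau(x)=T_m\big(1+2(D+1-x)/\ell\big).$$
We have $|T_m(z)|\le1$ on $[-1,1]$ and $|T_m(z)|\le(2|z|)^m$ elsewhere. Thus $|\tau(x)|\le e^{4mx/\ell}=e^{qx/4}$ for $x\ge D+1$. For $0\le x\le D$,
$$\tau(x)\ge\tfrac12\big(1+2/\sqrt\ell\big)^m\ge\tfrac12e^{\sqrt{qm}/4}.$$

Let $L$ be the polynomial of degree at most $D$ that interpolates $(1-q)^{-x}/\tau(x)$ at $0,\dots,D$. Lagrange's formula gives $|L(x)|\le2(4x)^De^{-\sqrt{qm}/4}$ for $x>D$. Therefore $\varphi(x)=(1-q)^x\tau(x)L(x)$ equals 1 at $0,\dots,D$, and at larger integers
$$|\varphi(x)|\le2(4x)^De^{-3qx/4}e^{-\sqrt{qm}/4}.$$
A polynomially large $m$ makes this at most $\beta(1+2x)^{-r}$.

Write $\tau(x)L(x)=\sum_{s\le m+D}a_s\binom xs$. Set $g(s)=a_s((1-q)/q)^s$ for $s\le m+D$, and $g(s)=0$ otherwise. Then $\mathbb Eg(X)=\varphi(x)$.

Since $|\tau(x)L(x)|\le2^x$ at nonnegative integers, finite differences give $|a_s|\le3^s$. Hence $|g|\le(3/q)^{m+D}$. The second bound now follows from $\Pr[X\le m+D]\le2^{m+D}(1-q/2)^x$. ∎

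### A.2 Proof of Proposition 8

Condition on $j$, the cores, the catalogues and the coins, and fix a scale $i$. Let $c$ be the vector of length $2|\mathcal T_i|$ that lists the type counts of $A_i$ and $B_i$.

**A local expansion.** The *nodes* are the edges of $G$ and its vertices outside $Z_i$. Each edge is adjacent to its endpoints. Call a node set $W$ *admissible* if each vertex in $W$ is adjacent to at most $D$ edges in $W$.

Let $\Psi(W)$ be the count vector obtained by running the process through stage $i$ on the edges of $W$. In this run, degrees are computed in $W$, and vertices absent from $W$ are never light. Then $c=\Psi(W^*)$, where $W^*$ consists of all edges and all vertices light at scale $i$. Define
$$m(W)=\sum_{W'\subseteq W}(-1)^{|W\setminus W'|}\,\Psi(W').$$

Adding or removing a node changes lightness and the initial discards only within distance 2 of that node. Each round spreads a change by at most $6b$, since acceptance depends only on a petal, the petals overlapping it, and their boundaries. There are at most $DT$ rounds through stage $i$. So changes stay within distance $R=2+6bDT$.

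Consequently, the contribution of a fixed petal to $m(W)$ cancels in pairs if $W$ has a node farther than $R$ from one of the petal's edges, with distance measured in $W$. Thus $m(W)=0$ unless $W$ is connected, contains an edge, and has at most $r:=(D+1)^R$ nodes. From now on $W$ ranges over admissible sets of this kind. They satisfy $\|m(W)\|_1\le r2^{r+1}$, and Möbius inversion gives
$$c=\sum_Wm(W)\prod_{v\in W}\mathbf 1[\deg v\le D]. \tag{2}$$
Here and below, products run over the vertices of $W$, and $\deg$ is the degree in $G$.

Put $\omega(W)=\prod_{v\in W}(1+2\deg v)^{-r}$. For every vertex $v$,
$$\sum_{W\ni v}\omega(W)\le1. \tag{3}$$
Indeed, explore randomly from $v$. At each vertex $u$ reached, choose uniformly among the $(1+2\deg u)^r$ strings that name up to $r$ incident edges and say, for each, whether to continue to its other end. This produces $W$ with probability at least $\omega(W)$.

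**The estimate.** Let $S_0,\dots,S_r$ be independent $q'$-samples, and take $g$ from Lemma 11 at rate $q'$. If $W$ has vertices $v_1<v_2<\cdots$ and edge set $E(W)$, put
$$X_W=m(W)\,\frac{\mathbf 1[E(W)\subseteq S_0]}{q'^{\,|E(W)|}}\prod_a g\big(\deg_{S_a}v_a\big),\qquad \hat c=\sum_WX_W .$$
Computing $\hat c$ requires only sampled edges and the coins attached to sets of them.

*Bias.* Both $|\varphi(x)|$ and $\mathbf 1[x\le D]$ are at most $M(1+2x)^{-r}$, where $M=2(1+2D)^r$. Replace the factors in (2) one at a time, and apply (3) at each of the at most $2N$ vertices. This gives
$$\|\mathbb E\hat c-c\|_1\le2N\cdot r2^{r+1}\cdot r\beta M^r .$$
Choose $\beta$ to make this at most $N/(bD)$.

*Variance.* We have $(\mathbb E\|X_W\|_2^2)^{1/2}\le\Gamma\omega(W)$, where $\Gamma=r2^{r+1}(\Gamma_0/q')^r$. The term $X_W$ depends on the sampling of an edge $e$ only if $W=\{e\}$ or $W$ contains an endpoint of $e$. By (3), these terms have total $L^2$ norm at most $3\Gamma$. The Efron–Stein inequality gives $\mathbb E\|\hat c-\mathbb E\hat c\|_2^2\le9\Gamma^2N$, and so
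$$\mathbb E\|\hat c-\mathbb E\hat c\|_1\le3\Gamma\sqrt{2N|\mathcal T_i|}.$$
Choose $\rho\le q'$ with $3\Gamma\sqrt{2\rho\Lambda}\le1/(bD)$. Removing the conditioning and using (1), we get $\mathbb E\|\hat c-c\|_1\le2N/(bD)$.

Round each coordinate to the nearest nonnegative integer, which at most doubles the error. Build $\hat A_i$ and $\hat B_i$ with the rounded counts. Each miscounted petal costs at most $b$ edges. ∎

## B The Covering Is Nearly Complete

### B.1 Progress in One Stage

The ranges $(D_j,D_{j+1}]$ are disjoint, so vertices with degree in the chosen range have expected total degree at most $2N/h$. A vertex of larger degree misses $Z_j$ with probability at most $e^{-D_j}$. Hence $O(N/h)$ edges are discarded at the outset, in expectation. It remains to bound the number of edges that stay fresh.

**Lemma 12.** *Condition on $j$ and the cores. Let $\mathcal P$ be a family of edge-disjoint light petals at scale $i$, having $\kappa$ types. For each petal, count the edges outside it that touch its interior and were not discarded at the outset. Let $y$ be the sum of these counts. Then the expected number of edges of $\mathcal P$ that are fresh after stage $i$ is at most*
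$$2hy+N/D+b\rho^{-b}\kappa .$$

*Proof.* A type occurring $s$ times is absent from the catalogue with probability at most $(1-\rho^b)^s$, and $s(1-\rho^b)^s\le\rho^{-b}$. So the uncatalogued petals have at most $b\rho^{-b}\kappa$ edges in expectation. Set them aside.

At the start of a round, let $u$ count the fresh edges in the remaining petals. Split each $P\cap U$ into maximal petals, which we call pieces. The pieces are light and catalogued, and their boundaries have total size at most $2y$. Therefore the pieces that are candidates contain at least $u-2hy$ fresh edges.

A candidate conflicts with at most $(b+1)\Lambda$ others, so it is accepted with probability at least $\theta/2$. The next value $u'$ thus satisfies
$$\mathbb Eu'-2hy\le(1-\theta/2)(u-2hy).$$
After $T$ rounds, the expectation is at most $2hy+N/D$. ∎

We can now fix $\eta$. Put $\Delta=2^{D^2}$ and $K=2^{\Delta+1}(2b+1)^{2b}$, and choose $\eta\le q'$ with $5Kb\rho^{-b}\eta\le1/D$. The last term in Lemma 12 then has mean at most $N/D$ whenever $\mathbb E\kappa\le5K\eta N$.

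### B.2 Separable Classes

We use two facts about a separable class.

First, removing $O(vs^{-\alpha})$ vertices from a $v$-vertex member leaves components of at most $s$ vertices. This follows by separating recursively and charging each separator to the vertices of the component that it splits.

Second, Dvořák and Norin [21] proved that the depth-$s$ minors of its members have average degree bounded by a polynomial in $s$. A depth-$s$ minor is obtained by contracting disjoint connected sets of radius at most $s$ and taking a subgraph.

*Proof of Proposition 9 in case (b).* Work at scale $j$. Since $D\ge h^2$, we may assume that $D$ is large in terms of $\mathcal C$. Choose a set $Y$ of at most $2N/D^2$ vertices whose removal leaves components of at most $2^D$ vertices.

Set aside the at most $2N/D$ edges at light vertices of $Y$. Let $\mathcal P$ consist of the maximal petals formed by the other edges not discarded at the outset. Each has at most $2^D$ interior vertices, so it is light. Moreover $y\le4N/D$.

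To count types, build an auxiliary graph on $Z_j$, starting with the pairs of $G$ inside $Z_j$. Go through the petals. If one has two anchors that are not yet adjacent, join them by contracting its interior into one of them. The result is a depth-$2^D$ minor, so all its subgraphs have average degree at most $\Delta$. It therefore has at most $\Delta|Z_j|$ edges and at most $2^\Delta|Z_j|+1$ cliques.

Each petal either added an edge or has a clique as its anchor set. Each anchor set supports at most $(2b+1)^{2b}$ types. Hence $\kappa\le K(|Z_j|+1)$. Since $\eta N\ge1$, this gives $\mathbb E\kappa\le5K\eta N$. By Lemma 12, the expected number of fresh edges is $O(hN/D)=O(N/h)$. ∎

### B.3 Repetitive Classes

The estimator needs far more than $2^s$ repetitions of an $s$-edge petal. Closure under subgraphs supplies them.

**Lemma 13.** *A $2^{\sqrt s}$-repetitive class is $\psi$-repetitive for every elementary $\psi$.*

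*Proof.* Fix $t$ and $\varepsilon$, and put $\lambda(s)=4\log^2s$. Choose $w$ so that the $w$-fold iterate of $\lambda$ satisfies
$$\psi\big(\lambda^{(w)}(s)\big)\le2^{\sqrt s}/(2s) \tag{4}$$
for large $s$. Put $J=1+w\lceil4/\varepsilon\rceil$ and $\varepsilon'=\varepsilon/(4J)$. In this proof, a $t'$-bouquet means a $(t',2^{\sqrt s})$-bouquet.

*Blocks.* A *block* consists of $s$ petals of one type, with disjoint interiors and $s$ edges each. For each $t'$ there is $n(t')$ with the following property. Any block over $\mathcal C$ with $s\ge n(t')$ becomes a $t'$-bouquet, whose core contains the block's anchors, after an $\varepsilon'$ fraction of its edges is deleted.

To see this, first obtain a $2t'$-bouquet from the hypothesis. The block has $s^2$ edges, so the new petals have at most $\lambda(s)$ edges. Delete the at most $2s$ new petals that have an old anchor in their interior. Then delete every type that lost more than half its members. This costs at most $4s\lambda(s)=o(s^2)$ edges.

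*Recursion.* Choose $s_J\ge2$ so that (4) and $s2^{-\sqrt s}\le\varepsilon'$ hold for all $s\ge s_J$. Working backwards, put
$$t_i=t\,\psi(s_i),\qquad s_{i-1}=\max(s_i,n(t_i)).$$
At level 1, turn a sufficiently large $N$-edge multigraph into a $t_1$-bouquet by deleting at most $\varepsilon'N$ edges.

At level $i$, a type with $s<s_i$ edges is *finished*. For $i<J$, group the petals of each unfinished type into blocks, and delete the leftover petals. Turn all these blocks into $t_{i+1}$-bouquets. Blocks of the same type are treated identically, at this and all later levels. The total loss is at most $2J\varepsilon'N=\varepsilon N/2$.

Let $Y_i$ be the set of core vertices introduced at level $i$. These sets are disjoint. So for some $1\le i\le J-w$, at most $\varepsilon N/2$ edges touch $Y_{i+1}\cup\dots\cup Y_{i+w}$. Stop at level $i+w$, delete those edges, and take $Y_1\cup\dots\cup Y_i$ as the core.

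*Multiplicities.* A type finished at a level $a\le i$ still occurs at least $t_a=t\psi(s_a)$ times, as required. Any other maximal petal lies in a block of an unfinished level-$i$ type with $s\ge s_i$ edges. It has a copy in each such block. By (4), the number of copies is at least
$$t_i\,2^{\sqrt s}/(2s)\ \ge\ t\,\psi(s_i)\,\psi\big(\lambda^{(w)}(s)\big).$$
It lies inside either a petal finished after level $i$ or a petal of level $i+w$. So it has at most $\max(s_i,\lambda^{(w)}(s))$ edges, and it too is repeated often enough. ∎

*Proof of Proposition 9 in case (c).* Apply Lemma 13 with $t=D_{h+1}$ and $\psi(s)=F(F(2s+16))$. For large $N$, deleting at most $N/h^2$ edges turns $G$ into a $(t,\psi)$-bouquet.

Assign each maximal petal $P$ of the bouquet to the least $i\ge j$ with $D_i\ge2|P|$. Its type occurs at least $D_{i+1}$ times. Hence scale $i$ is in use, and at most $N/D_{i+1}\le\eta N$ types are assigned to it.

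The boundaries of these petals in $G$ have total size at most $2N/h^2$. Set aside the petals whose boundary has more than $|P|$ edges. This costs at most $2N/h^2$ edges.

For any other petal, at most $D_i$ edges touch the interior, so the interior meets $Z_i$ with probability at most $2\eta D_i\le2/D_i$. Each anchor has degree at least $D_{i+1}$, so some anchor misses $Z_i$ with probability at most $D_ie^{-D_i}$. Setting aside the petals for which either event occurs costs $O(N/D_1)$ edges in expectation.

Each remaining petal is light at its scale. Summing Lemma 12 over the scales bounds their expected number of fresh edges by $4N/h+\sum_i2N/D_i=O(N/h)$. ∎

## C Repetition Is Necessary

We first show that, apart from repeated petals, a multigraph has only exponentially many symmetries.

**Lemma 14.** *Let $H$ be a multigraph with at most $N$ edges, and let $t\ge1$. There is a core $Z$ such that:*

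- *the automorphisms of $H$ have at most $(2^{15}t^2)^N$ distinct restrictions to $Z$;*
- *the type of each maximal petal $P$ with nonempty interior occurs at least $t2^{\sqrt{|P|}}$ times.*

*Proof.* Start with $Z=\emptyset$. Adding a vertex multiplies the number of restrictions by the size of its orbit under the pointwise stabilizer of $Z$.

Suppose a petal with $s$ edges violates the second condition. Let $\delta\le s$ be its largest interior degree. Add one interior vertex to $Z$. Its orbit has size at most $t2^{\sqrt s}(s+1)\le t2^{3\sqrt s}$.

Next, take in turn each interior vertex $v$ of degree at least $\log\delta$ that has not been added. Choose a shortest path within the interior from the added vertices to $v$, and add its vertices in order. A neighbor of $u\in Z$ has orbit of size at most $\deg u$. So the first step costs a factor at most $\delta\le2^{\deg v}$, and each later step costs at most the degree of the vertex just added.

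Repeat until no violation remains. All the paths together cost at most $\prod_v2^{\deg v}\deg v\le2^{4N}$. The factors $t$ cost at most $t^{2N}$.

For the factors $2^{3\sqrt s}$, note that $3\sqrt s\le3s/\sqrt\delta$, and charge $3/\sqrt\delta$ to each edge of the petal. The next petal containing that edge has largest interior degree $\delta'<\log\delta$, so $\delta'<\delta/2$. Each edge is therefore charged less than 11 in total. ∎

*Proof of Theorem 2.* We have proved (1)⇒(2), and (2)⇒(3) is immediate. Suppose (1) fails. By Lemma 13, there are $t,\varepsilon$ and arbitrarily large $N$-edge multigraphs $G$ over $\mathcal C$ that no $\varepsilon N$ deletions turn into a $(t,2^{\sqrt s})$-bouquet. Call a pair in the support *thin* if $G(e)<4t$.

Consider any $H\subseteq G$ that misses at most $\varepsilon N/4$ edges, and fix its core $Z(H)$ from Lemma 14. Deleting the pairs inside the core with $H(e)<2t$ leaves a bouquet. These pairs therefore carry more than $3\varepsilon N/4$ edges of $H$. Those that are not thin carry at most $|G\setminus H|$ edges. Hence
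$$Z(H)\text{ contains at least }\varepsilon N/(4t)\text{ thin pairs of }H. \tag{5}$$

*Random perturbations are far apart.* Give each thin pair an independent uniform color $x_e\in\{1,\dots,Q\}$. Let $G_x$ be $G$ with $x_e/(2Q)$ added to the weight of each thin pair. Put $\gamma=\varepsilon/(16Qt)$.

Fix a coloring $y$, and suppose that $\pi$ witnesses $d(G_x,G_y)\le\gamma N$. The multigraph $H(e)=\min(G(e),G(\pi e))$ misses at most $2\gamma N\le\varepsilon N/4$ edges of $G$. All weights are multiples of $1/(2Q)$, so $G_x(e)\ne G_y(\pi e)$ for at most $\varepsilon N/(8t)$ pairs. By (5), at least $\varepsilon N/(8t)$ colors of $x$ are determined by $y$ and $\pi|_{Z(H)}$.

There are at most $2^N$ choices each for $H$, for $\pi(H)$, and for the set of determined pairs. Given $H$ and $\pi(H)$, Lemma 14 bounds the number of choices of $\pi|_{Z(H)}$. For a large enough constant $Q$, therefore,
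$$\Pr_x\big[d(G_x,G_y)\le\gamma N\big]\le(2^{18}t^2)^N\,Q^{-\varepsilon N/(8t)}\le8^{-N}. \tag{6}$$

*Samples cannot identify them.* Let $n=N$, and let $p_x$ be $G_x$ normalized. All the $p_x$ have the same support. The total weight of $G_x$ has mean $\mu\in[N,3N/2]$, and $\mathbb E\|\mu p_x-G_x\|_1=O(\sqrt N)$.

The counts of $N$ samples form a sufficient statistic with at most $4^N$ values. So once its coins are fixed, an estimator has at most $4^N$ possible outputs $\hat p$. By (6) and the triangle inequality, each $\mu\hat p$ is within $\gamma N/2$ of at most an $8^{-N}$ fraction of the $G_x$. The expected error is thus at least $\gamma/3-o(1)$, and (3) fails. ∎

*Proof of Corollary 6.* Let $\delta$ bound the degrees. In a simple $(t,2^s)$-bouquet with $t>\delta$, no petal has an anchor. The petals are then components with at most $\log n$ edges, which proves necessity.

For sufficiency, fix $t$ and $\varepsilon\in(0,1)$, and take an $N$-edge multigraph over $\mathcal C$. By pigeonhole there is $w\ge2t$, bounded in terms of $t,\varepsilon,\delta$, such that the pairs with multiplicity in $[w,w\delta/\varepsilon)$ carry at most $\varepsilon N$ edges. Delete them. Also delete each pair below this range that touches a pair above it, at a cost of at most $2\varepsilon N$ edges.

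Put the endpoints of the pairs above the range in the core, so that each such pair is a repeated one-edge petal. Apply the hypothesis twice to the other pairs. After $o(N)$ deletions, their components have at most $\log\log N$ pairs, and hence $N^{o(1)}$ types. Deleting the types with fewer than $t2^{w\log\log N}$ copies costs $N^{o(1)}$ edges and leaves a $(t,2^s)$-bouquet. ∎

## D The Lower Bound in Theorem 1

We construct two random multigraphs over forests that are always far apart but give nearly the same samples. Both have $N\in[n/4,n/2]$ edges. The input is either $G/N$ or the uniform distribution on the graph obtained by subdividing every edge of $G$ once. The latter graph is simple and series-parallel.

First take $\mathrm{Poi}(2k)$ samples. Each edge of $G$, or its two halves together, then receives an independent Poisson number of samples with mean at most $8k/n$. Say that several random trees are *$\tau$-hidden* if the laws of their samples share a common component of mass $1-\tau$.

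### D.1 Stars

We need a power of four $Q_0\ge256$ with $\log^*Q_0\ge\log^*(n/k)-O(1)$, and $Q_0^2$ random stars that are $Q_0^{-2}$-hidden. We call these the *families* of level 0. Each star has $L$ edges, with multiplicities between 3 and $L/2$.

*When $n/k$ is large.* Take the largest $Q_0$ for which $L=4^{Q_0^2+1}$ satisfies $L^3\le n/k$. In family $a\in\{1,\dots,Q_0^2\}$, every multiplicity is $4^a$. A star receives no sample with probability at least $1-8/L^2$, which suffices.

*When $n/k$ is too small for this.* Take $Q_0=256$. A star has $m$ pairs of leaves, and a fair coin gives each pair the multiplicities $(4,4)$ or $(3,5)$. In family $a$, condition the number of $(3,5)$ pairs to be $a$ modulo $Q_0^2$.

Each pair goes unsampled with probability at least $e^{-64}$, independently of the coins. If $u$ pairs go unsampled, the coins of the other pairs have density $1+o(1)$ relative to unconditioned coins as $u\to\infty$, because $\mathrm{Bin}(u,1/2)$ equidistributes modulo $Q_0^2$. So a large absolute constant $m$ suffices, and $L=8m$.

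### D.2 Trees

Put $\kappa_i=\sqrt{Q_i}$, $Q_{i+1}=2^{\kappa_i}$ and $M_i=Q_0\cdots Q_{i-1}$, with $M_0=1$. Suppose there are $Q_i^2$ families at level $i$, which are $Q_i^{-2}$-hidden. Index them by $\mathbb F_{Q_i}^2$.

A tree of level $i+1$ is generated from a polynomial $f$ over $\mathbb F_{Q_i}$ of degree less than $2\kappa_i$. Its upper $\kappa_i$ coefficients encode the family, which is possible because $Q_i^{\kappa_i}\ge Q_{i+1}^2$. Its lower $\kappa_i$ coefficients are uniformly random. For each $x\in\mathbb F_{Q_i}$, the root gets an independent child tree from family $(x,f(x))$, joined to it with multiplicity $LM_i$. These joining pairs form *layer $i$*. Vertices are named by their positions.

Each child's sample comes from the common component except with probability $Q_i^{-2}$, independently of $f$ and of the other children. If there are at most $\kappa_i$ exceptions, then the values of $f$ at the exceptions are uniform, whatever the parent's family. More exceptions occur with probability at most $(Q_i\cdot Q_i^{-2})^{\kappa_i}\le Q_{i+1}^{-2}$. So the new families are $Q_{i+1}^{-2}$-hidden.

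A tree of level $J$ contains $M_J$ stars and has $(J+1)LM_J$ edges. Choose the largest $J$ for which this is at most $n/2$. For large $n$ we have $J\ge2$.

The numbers $z_i=Q_i^{1/4}$ satisfy $z_{i+1}\ge2^{z_i}$, and $Q_{J-1}\le n$. Hence
$$J\le\log^*n-\log^*(n/k)+O(1). \tag{7}$$

Let $G$ be the disjoint union of as many independent trees from one level-$J$ family as fit within $n/2$ edges. Define $G'$ in the same way from a different family. By the maximality of $J$, there are fewer than $2Q_J$ trees. The Poisson sample laws are therefore within $2/Q_J$ in total variation. Since $\Pr[\mathrm{Poi}(2k)\ge k]\ge1/2$, the laws of exactly $k$ samples are within $4/Q_J$.

### D.3 The Two Forests Are Far Apart

Fix any outcomes $G,G'$ and any permutation $\pi$. Call a pair of layer $i$ *kept* if $\pi$ maps it to a pair of layer $i$. A pair that is not kept contributes at least $LM_i/2$ to the distance, which is $L/2$ for each star below it.

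Choose a uniformly random star of $G$, and consider the path from its center to the root of its tree. If every pair on the path is kept, then, since $J\ge2$, $\pi$ preserves the levels along the path. The top vertex and its image belong to different families.

Suppose a vertex of level $i+1$ and its image belong to different families. Their polynomials then agree at fewer than $2\kappa_i$ points, so fewer than $2\kappa_i$ of its $Q_i$ children can map to a child of the image from the same family. Therefore the probability that the whole path is kept, and that the star maps to its own family, is at most $\sum_i2/\sqrt{Q_i}<1/4$.

A star whose center maps to the center of a star from another family contributes at least $cL$ through its own pairs, for an absolute constant $c\in(0,1/2]$. In the first construction, each multiplicity changes by at least half. In the second, some multiplicity changes, and $L$ is constant.

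At least three quarters of the stars are thus charged $cL$ each, so
$$d(G/N,G'/N)\ge\frac{3c}{4(J+1)}. \tag{8}$$

Subdivision loses at most a factor of 8 here. Suppose a map between the subdivided graphs fails to preserve $m_0$ edges. Every original vertex has degree at least 3, so if it is not mapped to an original vertex, it loses at least a third of its edges. Such vertices touch at most $3m_0$ edges of $G$. Of the other edges of $G$, all but $m_0$ have both halves preserved, and these map to distinct edges of $G'$. Hence $d(G/N,G'/N)\le8m_0/N$, while the map costs $m_0/N$ between the uniform distributions.

An estimator with error below half this separation identifies the family. By the total variation bound, it fails to do so with probability at least $1/4$ under one of the two priors. Together with (7) and (8), this proves the lower bound. ∎
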